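# ON UNIVERSAL EXTRAPOLATION PARAMETERS FOR SINGULAR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that one sequence of complex extrapolation parameters, fixed in advance, makes the extrapolation method semiconvergent in exact arithmetic for every solvable linear system and every splitting with $\operatorname{index}(I-T)\le 1$. No condition on the location of the spectrum is needed. Any prescribed subgeometric rate can be attained, but geometric convergence for all such systems cannot. We also solve the associated optimization problem to leading order. The points of the unit disc which, as eigenvalues of $I-T$, are not damped by a fixed factor after $k$ steps occupy an area of at least $(\pi+o(1))/\log k$. A single universal sequence attains this value as $k\to\infty$ through all integers. A second sequence yields the Drazin inverse solution from a zero initial vector for every square system, solvable or not.

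*Mathematics subject classification:* 65F10, 30C10, 30E10.

*Key words:* Singular systems, Extrapolation method, Semiconvergence, Universal parameters, Optimum sequence.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be a possibly singular matrix, and suppose that the system
$$Ax=b \tag{1.1}$$
has a solution. A splitting $A=M-N$ with $M$ nonsingular gives the iteration matrix $T=M^{-1}N$. We write $B=I-T$ and $T_\omega=(1-\omega)I+\omega T$. The extrapolation method with parameters $\omega_1,\omega_2,\dots\in\mathbb C$ is
$$x^k=T_{\omega_k}x^{k-1}+\omega_kM^{-1}b,\qquad k=1,2,\dots. \tag{1.2}$$
It is *semiconvergent* if its iterates tend to a solution of (1.1) from every $x^0$. For any solution $x^*$,
$$x^k-x^*=p_k(B)(x^0-x^*),\qquad p_k(z)=\prod_{i=1}^k(1-\omega_iz). \tag{1.3}$$
The condition $\operatorname{index}(B)\le1$ is necessary for semiconvergence, since $B^2v=0$ implies $Bp_k(B)v=Bv$.

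A constant real parameter can succeed only if the nonzero eigenvalues of $B$ lie strictly on one side of the imaginary axis (cf. [15]). Its optimum value was studied by Hadjidimos [8] and by Wang and Song [17]. For some spectra which violate this condition, [17, Theorem 2.4] first replaces $T$ by $T(2I-T)=I-B^2$ and then extrapolates. The resulting matrix factors as
$$I-\omega B^2=T_\alpha T_{-\alpha},\qquad \alpha^2=\omega .$$
Thus that device is (1.2) with alternating parameters. It still fails when, for example, the nonzero eigenvalues of $B$ are the cube roots of unity.

This suggests asking whether the spectral condition can be removed altogether. We call $(\omega_k)$ *universal* if (1.2) is semiconvergent for every $n$, every solvable system (1.1) and every splitting with $\operatorname{index}(B)\le1$. Does a universal sequence exist, and how good can it be? It cannot be real, because real parameters give $|p_k|\ge1$ on the imaginary axis.

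Variable parameters and more general semi-iterative methods have a well-developed theory (cf. [5, 6, 13], and [4] for singular systems). It starts from a known compact set which contains the nonzero eigenvalues and does not surround the origin. Recently Chen et al. [2] found the order of the optimum number of steps when a sector is free of eigenvalues. In these results the polynomials depend on the spectral set. Methods such as GMRES compute them from the iterates instead. The universal rates of [3] have a different meaning: they are backward error bounds independent of the condition number.

The products $p_k$ also occur in generalized Lototsky summation, a method for continuing the geometric series analytically (cf. [10, 11]). Polynomials which equal $1$ at the origin and tend to $0$ elsewhere are a classical consequence of Runge's theorem, and we claim no priority for scalar existence statements of this kind. Our main concern is optimality under the constraint that each $p_k$ divides the next.

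Since $\max_{|z|=r}|p_k(z)|\ge1$ for every $r$, a worst-case convergence factor cannot distinguish good universal sequences from bad ones. We therefore measure the set of eigenvalues which have not yet been damped. Let $\mathbb D$ be the closed unit disc, let $|\cdot|$ applied to a plane set denote area, and put
$$E(p,a)=\{z\in\mathbb D:\ |p(z)|>e^{-a}\}.$$
The choice of $\mathbb D$ corresponds to scaling $M$ so that $B$ has spectral radius at most $1$. Our convergence statements need no scaling.

In Section 2 we show that every polynomial of degree at most $k$ with $p(0)=1$ satisfies
$$|E(p,a)|\ge\frac{\pi+o(1)}{\log(k/a)}\qquad\text{as } k/a\to\infty .$$
This bound comes from Carleman's method. Bounds of this logarithmic type, and examples based on narrow channels, are known from pointwise Remez inequalities [1] and nodal geometry [12]. Our main result, Theorem 2.2, is that one universal sequence attains the bound, including the constant $\pi$. To leading order, therefore, nothing is lost by using the one-step recurrence (1.2), by not knowing the number of steps, and by requiring convergence for all spectra. Section 3 gives applications to systems of arbitrary index and to random spectra. The latter also shows that these sequences are not competitive as practical solvers.

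## 2. Determination of Lower Bounds and Optimum Sequences

We use the following known results. Integrals over plane sets are taken with respect to area.

**Lemma 2.1.**

(i) (Bernstein–Walsh and Pólya; [14, Chapter 5].) *If $F\subset\mathbb D$ is compact, $|F|>0$ and $\deg p\le k$, then*
$$|p(z)|\le\Big((1+|z|)\sqrt{\pi/|F|}\Big)^k\max_F|p|,\qquad z\in\mathbb C.$$

(ii) (Carleman and Tsuji; [16, Theorem III.67].) *Let $v\ge0$ be continuous and subharmonic in $\mathbb C$, with $v(0)>0$. Let $\theta(r)$ be the angular measure of $\{v>0\}$ on $|z|=r$, except that $\theta(r)=\infty$ if $v>0$ on the whole circle. For $0<\kappa<1$ there is a constant $c_\kappa$, depending only on $\kappa$, such that*
$$v(0)\le c_\kappa\exp\Big(-\pi\int_0^\kappa\frac{dr}{r\theta(r)}\Big)\max_{\mathbb D}v .$$

(iii) (Hörmander; [9, Theorem 4.4.2].) *If $\varphi$ is continuous and subharmonic in $\mathbb C$ and $f$ is smooth with compact support, then $\partial u/\partial\bar z=f$ has a solution with*
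$$\int_{\mathbb C}|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|f|^2e^{-\varphi}.$$

(iv) (Steinitz; [7].) *Finitely many vectors of norm at most $1$ and with sum zero, in a real normed space of dimension $m$, can be ordered so that every partial sum has norm at most $m$.*

We first determine what no choice of parameters can achieve.

**Theorem 2.1.**

(i) *For every $\delta>0$ there is $L_0>1$ such that, if $a>0$, $k/a\ge L_0$, $\deg p\le k$ and $p(0)=1$, then*
$$|E(p,a)|\ge\frac{(1-\delta)\pi}{\log(k/a)}.$$

(ii) *For every universal sequence, $\limsup_k|p_k(z)|^{1/k}=1$ for almost all $z\in\mathbb C$.*

*Proof.* (i) Write $E=E(p,a)$ and $|E|=\pi\sigma$. We may assume that $\sigma\le1/\log(k/a)$, so that $\sigma$ is small. The function $v=\max\{\log|p|+a,0\}$ satisfies $v(0)=a$. Lemma 2.1(i) with $F=\mathbb D\setminus E$ gives $v\le2k$ on $\mathbb D$.

The radii of the circles $|z|=r$ contained in $E$ form a set of measure at most $\sqrt\sigma$. Let $U$ be the set of the other radii in $(0,\kappa)$. By the Cauchy–Schwarz inequality,
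$$(\kappa-\sqrt\sigma)^2\le\int_Ur\theta(r)\,dr\int_U\frac{dr}{r\theta(r)}\le\pi\sigma\int_0^\kappa\frac{dr}{r\theta(r)} .$$
Lemma 2.1(ii) now yields
$$\sigma\ge\frac{(\kappa-\sqrt\sigma)^2}{\log(2c_\kappa k/a)}.$$
It remains to take $\kappa$ close to $1$ and then $L_0$ large.

(ii) Taking $B=\operatorname{diag}(0,z)$ shows that $p_k(z)\to0$ for $z\ne0$. Hence the compact sets $\{z\in\mathbb D:\sup_k|p_k(z)|\le m\}$, $m=1,2,\dots$, cover $\mathbb D$, and one of them has positive area. By Lemma 2.1(i), the functions $u_k=k^{-1}\log|p_k|$ are uniformly bounded above on each disc centred at $0$. Their integrals over such a disc are nonnegative, because they are subharmonic and $u_k(0)=0$. By Fatou's lemma, the integral of $\limsup_ku_k$ is also nonnegative. This function is nowhere positive, so it vanishes almost everywhere. $\square$

A sequence $(a_k)$ is called *admissible* if $a_k\ge1$, both $a_k$ and $k/a_k$ are nondecreasing, and $k/a_k\to\infty$. Examples are $a_k\equiv a\ge1$ and $a_k=k/(1+\log k)$. Every positive sequence $\beta_k=o(k)$ is dominated by an admissible one, namely
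$$a_k=\sup_m\,(1+\beta_m)\min\{1,k/m\}.$$

Our main result shows that both parts of Theorem 2.1 are sharp.

**Theorem 2.2.** *For every admissible $(a_k)$ there is a sequence of complex parameters with the following properties.*

(i) *If (1.1) is solvable and $\operatorname{index}(I-T)\le1$, then for every $x^0$ there is a solution $x^*$ such that*
$$\|x^k-x^*\|=O(e^{-a_k}).$$
*The implied constant depends on the system, the splitting and $x^0$.*

(ii) *The sets $E_k=E(p_k,a_k)$ and $E_k^*=\bigcup_{m\ge k}E_m$ satisfy*
$$|E_k|\sim|E_k^*|\sim\frac{\pi}{\log(k/a_k)},\qquad k\to\infty .$$

The sequence is made of repeated cycles of parameters. Each cycle damps a large disc except for a narrow channel leading out from the origin, and the channel narrows as the iteration proceeds. The difficulty is that points released from the channel have been strongly amplified by earlier cycles. We therefore attach a row of small cells to the channel, in which the damping is strong enough to cancel that amplification. The walls of the cells have negligible area.

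We now fix the notation. We identify $z$ with $(x,y)=(\operatorname{Re}z,\operatorname{Im}z)$. For a set $Y$, let $Y^\delta$ be its open $\delta$-neighbourhood in the norm $\max\{|x|,|y|\}$. All other distances are Euclidean. The letters $C,C_0,C_1$ denote positive absolute constants, and $C$ may change from line to line.

For a large integer $j$ put
$$\lambda=j^8,\qquad w=\pi/\lambda,\qquad h=j^{-5},\qquad\varepsilon=j^{-10},\qquad y_0=3\varepsilon+w/2 .$$
Thus $\varepsilon\ll w\ll h$. The cells and their walls are
$$R_0=[-h,h]^2,\qquad R_l=[lh,(l+1)h]\times[y_0,h]\quad(1\le l<j^5),\qquad\Gamma=\bigcup_{l\ge0}\partial R_l .$$
The thickened walls, the channel, an outlet and the exterior of a disc form the connected open set
$$\Omega=\Gamma^\varepsilon\cup\big((h,1+h)\times(2\varepsilon,w+4\varepsilon)\big)\cup\big((1,\infty)\times(2\varepsilon,h)\big)\cup\{|z|>j\}.$$
Finally, let
$$G_j=\mathbb C\setminus(\Omega^\varepsilon\cup R_0),\qquad S_j=[0,1]\times[0,w+5\varepsilon],\qquad X_j=\Gamma^{2\varepsilon}\cup R_0 .$$
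The definitions give
$$\mathbb D\setminus G_j\subset S_j\cup X_j,\qquad S_{j+1}\subset S_j,\qquad|X_j|\le Cj^{-10}. \tag{2.1}$$
Within $|z|\le j-1$, the complement of $G_j$ lies in $[-2h,2h]^2\cup\{\varepsilon<y<2h\}$. Hence, for each $z_0\ne0$,
$$\{z:|z-z_0|\le j^{-10}\}\subset G_j\quad\text{for all large }j. \tag{2.2}$$

**Lemma 2.2.** *For every large $j$ there is a polynomial $P_j(z)=\prod_{i=1}^{d_j}(1-\alpha_iz)$ such that:*

(a) *$1\le d_j\le D_j:=\exp(j^8+C_0j^6)$ and $|\alpha_i|\le2j^{10}$;*

(b) *$\log|P_j|\le-1$ on $G_j$;*

(c) *$\log|P_j(z)|\le-e^{\lambda x}$ for $z\in G_j\cap([h,1]\times[y_0,h])$;*

(d) *$\log|P_j(z)|\le d_j\exp(-\lambda(1-x)+4j^6)$ for $z\in[0,1]\times[-1,1]$;*

(e) *$\sum_{i=1}^k\log|1-\alpha_iz|\le j^{31}$ for $z\in G_j$ and $k\le d_j$.*

*Proof.* **Step 1. A lower bound for the Green function.** The complement of $\Omega$ is a finite union of closed Jordan regions. The Green function $g$ of $\Omega$ with pole at infinity, extended by zero, is therefore continuous and subharmonic in $\mathbb C$. It satisfies $g(z)\ge\log(|z|/j)$, and $g(z)=\log|z|+O(1)$ at infinity. By Harnack's inequality, $\log g$ changes by at most $2\ell/\delta$ along a path of length $\ell$ whose distance from $\mathbb C\setminus\Omega$ is at least $\delta$.

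Start at $(j+1,h/2)$, where $g\ge\log(1+1/j)$, and move horizontally to $(1+h/2,h/2)$. For this path $\ell\le j$ and we may take $\delta=h/3$. From there, each point of $\{1\}\times[3\varepsilon,3\varepsilon+w]$ can be reached with $\ell\le h$ and $\delta=\varepsilon$. So $g\ge e^{-Cj^6}$ on that segment. The minimum principle on $[h,1]\times[3\varepsilon,3\varepsilon+w]$ gives
$$g(z)\ge e^{-Cj^6}\,\frac{\sinh\lambda(x-h)}{\sinh\lambda(1-h)}\,\cos\lambda(y-y_0).$$
In particular, $g(x,y_0)\ge\frac12\exp(-\lambda(1-x)-Cj^6)$ for $2h\le x\le1$.

Put $\xi_l=(l+1)h$. Each point of $(\partial R_l)^{\varepsilon/2}$ can be reached from $(\max\{\xi_l,2h\},y_0)$ with $\ell\le10h$ and $\delta=\varepsilon/2$. Consequently,
$$g\ge\gamma_l:=\exp\big(-\lambda(1-\xi_l)-C_1j^6\big)\quad\text{on }(\partial R_l)^{\varepsilon/2},\qquad 0\le l<j^5. \tag{2.3}$$

**Step 2. Proof of (a)–(c).** Choose a smooth function $\chi_l$ which equals the indicator function $\mathbf 1_{R_l}$ outside $(\partial R_l)^{\varepsilon/2}$ and satisfies $|\nabla\chi_l|\le C/\varepsilon$. Put $n_l=\lceil4\lambda/\gamma_l\rceil$. Apply Lemma 2.1(iii) with $\varphi=2n_lg$ and $f=\partial\chi_l/\partial\bar z$. By (2.3), the solution $u_l$ satisfies
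$$\int_{\mathbb C}|u_l|^2e^{-2n_lg}(1+|z|^2)^{-2}\le C\varepsilon^{-2}e^{-8\lambda}. \tag{2.4}$$
The function $F_l=\chi_l-u_l$ is entire, and $|F_l|^2(1+|z|)^{-2n_l-4}$ is integrable. Thus $F_l$ is a polynomial of degree at most $n_l$.

Let $z$ be within distance $\varepsilon/2$ of $G_j\cup\{0\}$. The open disc of radius $\varepsilon/2$ about $z$ misses $\Omega$. On this disc $g=0$, the function $u_l$ is holomorphic, and all points have modulus at most $j$. The mean value inequality and (2.4) give, for large $j$,
$$|F_l(z)-\mathbf 1_{R_l}(z)|\le e^{-3\lambda}. \tag{2.5}$$

Set $m_l=\lceil e^{\lambda\xi_l}\rceil$ and
$$Q=\big(e^{-2}+(1-e^{-2})F_0\big)\prod_{l\ge1}\big(1-(1-e^{-2})F_l\big)^{m_l}.$$
By (2.5), $Q$ has no zero within distance $\varepsilon/2$ of $G_j\cup\{0\}$. Since $\sum m_l\le2j^5e^\lambda$, the same estimate gives $\big|\log|Q(0)|\big|\le\frac12$ and
$$\log|Q(z)|\le-\tfrac32-2\sum_{l\ge1}m_l\mathbf 1_{R_l}(z),\qquad z\in G_j .$$
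Also,
$$\deg Q\le n_0+\sum_{l\ge1}m_ln_l\le\exp(\lambda+C_0j^6).$$
Hence $P_j=Q/Q(0)$ satisfies (a)–(c).

**Step 3. Proof of (d).** Let $v=\max\{\log|P_j|,0\}$. For $0\le x\le1$, let $V(x)$ be the maximum of $v$ on $[-1,x]\times[-1,1]$. By (b), $v$ vanishes on three sides of this rectangle, so the maximum is attained on the right side. The function $V$ is nondecreasing, and (a) gives
$$V(1)\le d_j\log(1+4j^{10}).$$

Fix $1\le l<j^5$, and put $s=lh+2\varepsilon$ and $t=(l+1)h-2\varepsilon$. In $[s,t]\times[-1,1]$, the function $v$ vanishes outside the two strips
$$|y-y_0|<w/2+2\varepsilon,\qquad|y-h|<2\varepsilon .$$
Let $\nu=\pi/(w+6\varepsilon)$, so that $\lambda-2j^6\le\nu\le\lambda$. On either strip, with centre line $y=y_c$, we have
$$\cos\nu(y-y_c)\ge\sin\nu\varepsilon\ge1/(2j^2).$$
The maximum principle on that strip gives
$$v(z)\le2j^2\cos\nu(y-y_c)\,\big[V(s)e^{-\nu(x-s)}+V(t)e^{-\nu(t-x)}\big],\qquad s\le x\le t.$$
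Choose $x\in(s,t)$ with $e^{\nu(x-s)}=4j^2$. Then
$$V(s)\le V(x)\le\tfrac12V(s)+8j^4e^{-\nu(t-s)}V(t),$$
and therefore
$$V(lh)\le16j^4e^{-\nu(h-4\varepsilon)}V((l+1)h)\le e^{-\lambda h+3j}\,V((l+1)h).$$
Iterating fewer than $j^5$ times, we obtain
$$V(lh)\le e^{-\lambda(1-lh)+3j^6}V(1).$$
Rounding $x\in[0,1]$ up to a positive multiple of $h$ costs a factor of at most $e^{\lambda h}=e^{j^3}$. This proves (d).

**Step 4. Proof of (e).** It remains to order the factors. Choose at most $Cj^{22}$ points $z_r\in G_j$ such that every $z\in G_j$ is within distance $\varepsilon/4$ of one of them. For such a pair $z,z_r$ and a zero $\zeta$ of $P_j$, put
$$\eta=\frac{2(z-z_r)}{\varepsilon},\qquad\tau_r=\frac{\varepsilon}{2(\zeta-z_r)} .$$
Then $|\eta|\le\frac12$, $|\tau_r|\le1$, and
$$\log|1-z/\zeta|=\log|1-z_r/\zeta|-\operatorname{Re}\sum_{s\ge1}\frac{\eta^s\tau_r^s}{s}. \tag{2.6}$$
The terms with $s>3\lambda$ contribute at most $2^{-3\lambda}\le1/d_j$ in modulus.

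Associate with $\zeta$ the real vector whose entries are
$$\log|1-z_r/\zeta|,\qquad\operatorname{Re}\tau_r^s,\qquad\operatorname{Im}\tau_r^s,$$
for all $r$ and $1\le s\le3\lambda$. Its dimension is at most $Cj^{30}$. Its maximum norm is at most $C\log j$, because $|\zeta|\ge\varepsilon/2$, $|\zeta-z_r|\ge\varepsilon/2$ and $|z_r|\le j$.

Subtract the mean from these $d_j$ vectors and order them by Lemma 2.1(iv). The right side of (2.6), truncated at $s=3\lambda$, is a linear functional of the vector, of norm at most $3$. Thus, for $z\in G_j$ and $k\le d_j$,
$$\sum_{i=1}^k\log|1-\alpha_iz|\le\frac{k}{d_j}\log|P_j(z)|+Cj^{30}\log j+2\le j^{31}.\qquad\square$$

*Proof of Theorem 2.2.* Put
$$L(k)=k/a_k,\qquad L(0)=0,\qquad\Lambda_j=j^8+j^{15/2}.$$
Fix a large $j_0$ and let $k_{j_0}=0$. For $j\ge j_0$, stage $j$ consists of the steps $k_j<k\le k_{j+1}$. It repeats the ordered cycle of parameters of $P_j$. It ends after the first complete cycle at whose end $L(k)\ge e^{\Lambda_{j+1}}$.

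Admissibility gives $L(k+d)\le L(k)+d$. Since $d_j\le D_j\le e^{\Lambda_j}$, induction shows that
$$e^{\Lambda_j}\le L(k_j)\le2e^{\Lambda_j},\qquad j>j_0 .$$
As $a_k$ is nondecreasing, it follows that
$$k_i/k_j\le2e^{\Lambda_i-\Lambda_j}\quad(j_0<i\le j),\qquad\text{and in particular}\quad k_{j-1}\le k_j/2. \tag{2.7}$$

From now on $k$ belongs to stage $j$, with $j$ large. Then
$$\log L(k)\sim j^8,\qquad H_k:=k/D_j\ge a_k\exp(j^{15/2}-C_0j^6). \tag{2.8}$$
At least $H_k/2-1$ cycles have been completed since step $k_{j-1}$. Hence Lemma 2.2(b), (e) give
$$\sum_{k_{j-1}<i\le k}\log|1-\omega_iz|\le-\frac{H_k}2+1+j^{31}\le-\frac{H_k}3,\qquad z\in G_{j-1}\cap G_j. \tag{2.9}$$

(i) Fix $z_0\ne0$. By (2.2) there is $i_0$ such that the disc $|z-z_0|\le j^{-10}$ lies in $G_i$ whenever $i_0\le i\le j$. The stages before $i_0$ contribute a fixed polynomial to $p_k$. Each later complete stage contributes a factor of modulus at most $1$ on this disc. By (2.9), $|p_k|\le c(z_0)e^{-H_k/3}$ there, with $c(z_0)$ independent of $k$. Cauchy's inequality and (2.8) yield, for each fixed $s\ge0$,
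$$|p_k^{(s)}(z_0)|\le c(z_0)\,s!\,j^{10s}e^{-H_k/3}=O(e^{-a_k}). \tag{2.10}$$

Since $\operatorname{index}(B)\le1$, we have $\mathbb C^n=\ker B\oplus\operatorname{range}B$. So there is a solution $x^*$ with $x^0-x^*\in\operatorname{range}B$, and $B$ is nonsingular on that subspace. Applying (2.10) to its Jordan blocks in (1.3) proves (i).

(ii) Let $J=\lfloor j^{9/10}\rfloor$ and
$$Z_j=S_{j-2}\cup\bigcup_{i\ge J}X_i .$$
These sets decrease with $j$. By (2.1),
$$|Z_j|\le\pi(j-2)^{-8}+CJ^{-9}=(\pi+o(1))j^{-8}. \tag{2.11}$$
We claim that $E_k\subset Z_j$. Let $z=(x,y)\in\mathbb D\setminus Z_j$. We divide the terms of $\log|p_k(z)|$ into three groups.

*Stages before $J$.* By Lemma 2.2(a) and (2.7), their contribution is at most
$$k_J\log(1+2j^{10})\le2H_k\exp(\Lambda_J-j^{15/2}+C_0j^6)\log(1+2j^{10}).$$
This is $o(H_k)$, uniformly in $z$, because $\Lambda_J\le2j^{36/5}$.

*Stages $J,\dots,j-2$.* We show that their total contribution is nonpositive. If $z\notin S_J$, then $z\in G_i$ for all these stages, and Lemma 2.2(b) applies.

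Otherwise, let $m$ be the largest index with $z\in S_m$. Then $J\le m\le j-3$, and $z\in G_i$ for all $i>m$. The stages after $m+1$ thus make nonpositive contributions. Since $z\in S_m\setminus(S_{m+1}\cup X_{m+1})$, the point $z$ lies in the rectangle of Lemma 2.2(c) for the index $m+1$. Stage $m+1$ contains at least $k_{m+2}/(2D_{m+1})$ cycles. It therefore contributes at most $-W$, where
$$W=\tfrac12k_{m+2}\exp\big(-(m+1)^8(1-x)-C_0(m+1)^6\big).$$
By Lemma 2.2(d), a stage $i$ with $J\le i\le m$ contributes at most
$$W_i=k_{i+1}\exp\big(-i^8(1-x)+4i^6\big).$$
Using (2.7), $0\le x\le1$ and $(i+1)^8-i^8\le(m+2)^8-(m+1)^8$, we obtain
$$\begin{aligned}\frac{W_i}{W}&\le4\exp\big(\Lambda_{i+1}-\Lambda_{m+2}+(m+1)^8-i^8+(C_0+4)(m+1)^6\big)\\&\le4\exp\big((m+1)^{15/2}-(m+2)^{15/2}+(C_0+4)(m+1)^6\big)\le\frac1m .\end{aligned}$$
The last inequality holds because $m\ge J$ is large. Thus $\sum_iW_i\le W$, as required.

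*Stages $j-1$ and $j$.* By (2.1), $z\in G_{j-1}\cap G_j$. By (2.9), the contribution is at most $-H_k/3$.

Adding the three groups gives $\log|p_k(z)|\le-H_k/4\le-a_k$, which proves the claim. Since the sets $Z_j$ decrease, also $E_k^*\subset Z_j$. Now (2.8) and (2.11) give
$$|E_k|\le|E_k^*|\le\frac{\pi+o(1)}{\log(k/a_k)} .$$
Theorem 2.1(i) supplies the matching lower bound. $\square$

## 3. Applications

We first drop the assumptions on solvability and on the index. Let $B^D$ be the Drazin inverse of $B$. It vanishes on $\ker B^n$ and inverts $B$ on $\operatorname{range}B^n$. Conditions on the derivatives of $p_k$ which lead to the Drazin inverse solution go back to Eiermann, Marek and Niethammer [4]. The cycles of Lemma 2.2 allow us to meet them for all matrices at once. No rate or area estimate is asserted for this second sequence.

**Theorem 3.1.** *There is a complex sequence $\omega_k\to0$ such that, for every square matrix $A$, every splitting with $M$ nonsingular, and all $b$ and $x^0$, the iterates (1.2) satisfy*
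$$\lim_{k\to\infty}x^k=(I-BB^D)x^0+B^DM^{-1}b .$$
*In particular, $M=I$ and $x^0=0$ give $x^k\to A^Db$.*

*Proof.* We again proceed in stages $j\ge j_0$. Let $p$ be the product of the factors chosen before stage $j$. Let $\ell(z)=\sum_{s=1}^{j-1}\ell_sz^s$ be the Taylor polynomial of $\log p$ at $0$.

The polynomial $Y=(1-P_j^{\,j})^j$ vanishes to order at least $j$ at $0$. By Lemma 2.2(b), $\operatorname{Re}Y\ge\frac12$ on $G_j$. Choose $t>0$ so large that $f=-\ell-tY$ satisfies $\operatorname{Re}f\le-j$ on $G_j$. Stage $j$ consists of the linear factors $1-\omega z$ of $1+f/m$, repeated $m$ times.

As $m\to\infty$, the zeros of $1+f/m$ tend to infinity, while their number stays fixed. Moreover, $r\log(1+f/m)-(r/m)f\to0$ uniformly for $0\le r\le m$ and $|z|\le j$. We can therefore choose $m$ so that all parameters of the stage have modulus at most $1/j$, and every partial product of the stage has the form
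$$\exp(\tau f+\rho)\quad\text{on }|z|\le j. \tag{3.1}$$
Here $0\le\tau\le1$, with $\tau=1$ for the full product, and $\rho$ is holomorphic with $\rho(0)=0$ and $|\rho|\le1/j$.

For $1\le s<j$, the $s$th Taylor coefficient of $\log p_k$ during stage $j$ differs from $(1-\tau)\ell_s$ by at most $1/j$. Its modulus is thus at most $1/j$ at the end of the stage, and at most $2/j$ throughout the next one. Hence
$$p_k^{(s)}(0)\to0,\qquad s\ge1. \tag{3.2}$$

For $z_0\ne0$, (2.2) and (3.1) show that during stage $j$ we have $|p_k|=O(e^{-j})$ on $|z-z_0|\le j^{-10}$. Cauchy's inequality gives
$$p_k^{(s)}(z_0)\to0,\qquad s\ge0. \tag{3.3}$$

Finally,
$$x^k=p_k(B)x^0+q_k(B)M^{-1}b,\qquad q_k(z)=\frac{1-p_k(z)}{z}.$$
On $\ker B^n$, (3.2) gives $p_k(B)\to I$ and $q_k(B)\to0$. On $\operatorname{range}B^n$, (3.3) gives $p_k(B)\to0$ and $q_k(B)\to B^{-1}$. $\square$

**Example 3.1.** Let $B=\operatorname{diag}(0,z_1,\dots,z_t)$, where the $z_i$ are independent and uniformly distributed in $\mathbb D$, and let the system be solvable. Fix $a\ge1$. Let $\mathrm{IT}$ be the first step from which on the Euclidean distance to the solution set stays at most $e^{-a}$ times its initial value, for every $x^0$. Put $\mathrm{IT}=\infty$ if there is no such step.

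**Theorem 3.2.** *In Example 3.1, every parameter sequence fixed in advance satisfies*
$$\limsup_{t\to\infty}\operatorname{Prob}(\mathrm{IT}\le e^{\tau t})\le e^{-1/\tau},\qquad\tau>0 .$$
*For the sequence of Theorem 2.2 with $a_k\equiv a$, the limit exists and equals $e^{-1/\tau}$ for every $\tau>0$.*

*Proof.* By (1.3), $\mathrm{IT}\le k$ if and only if no $z_i$ lies in $E_k^*=\bigcup_{m\ge k}E(p_m,a)$. This event has probability $(1-|E_k^*|/\pi)^t$. Take $k=\lfloor e^{\tau t}\rfloor$, and apply Theorem 2.1(i) and Theorem 2.2(ii), respectively. $\square$

If the eigenvalues in this example are known, the choice $\omega_i=1/z_i$ solves the system in $t$ steps. With parameters fixed in advance, the optimum median number of steps is $\exp\big((1+o(1))\,t/\log2\big)$.
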